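\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Linear Order of the Variance of the Length of the Longest Common Subsequences With an Omitted Letter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two independent words, each made of $n$ i.i.d.\ letters. The letters of one word are uniform on an alphabet of size $m$. Each letter of the other is an extra symbol with probability $p\in(0,1)$, and is otherwise uniform on the same alphabet. Houdr\'e and Liu proved that the length of the longest common subsequences of these words has variance of order $n$. We give a short, elementary proof, with the explicit lower bound $p^3(1-p)n/m^2$ for every $n\ge1$. Its main step is an average over the deletion of one letter.
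\end{abstract}

\section{Introduction and Statement of Results}

For two finite words $x$ and $y$, let $L(x;y)$ be the greatest length of a word, possibly empty, which is a subsequence of both. Given two independent i.i.d.\ sequences of letters $\bm X=(X_i)_{i\ge1}$ and $\bm Y=(Y_i)_{i\ge1}$, write $\bm X^{(n)}:=X_1\cdots X_n$, $\bm Y^{(n)}:=Y_1\cdots Y_n$ and $LC_n:=L(\bm X^{(n)};\bm Y^{(n)})$. When both sequences are uniform on the same $m\ge2$ letters, Chv\'atal and Sankoff \cite{CS} showed that
\begin{equation}\label{eq:gamma}
\gamma_m^*:=\lim_{n\to\infty}\frac{\E LC_n}{n}=\sup_{n\ge1}\frac{\E LC_n}{n}<1 .
\end{equation}

As for the variance, Steele's form of the Efron--Stein inequality \cite{Steele} gives $\Var LC_n\le n$, whatever the laws of the letters. Lower bounds of the same order have been obtained under asymmetry assumptions. In \cite{LM} and \cite{HM}, one letter is much more likely than the others. Bonetto and Matzinger \cite{BM} compare a binary word with a word which also uses a third letter, and Houdr\'e and Liu \cite{HL} extend this result to larger alphabets. Both of these last proofs grow one word by random insertions, and use large deviation estimates to show that minimal optimal matchings have many non-empty gaps. Deslandes and Houdr\'e \cite[Section~4.3]{DH} later gave a shorter proof, which is the closest to ours. They bound the variance below by the mean effect of a single letter, and relate this effect to the event that $Y_n$ is not needed in an optimal matching. To conclude, they return to the insertions, minimal matchings and gaps of \cite{HL}. We show that this last stage can be dispensed with.

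Here is the model. Let $m\ge1$ and $0<p<1$, let the alphabet be $\{\alpha_1,\ldots,\alpha_{m+1}\}$, and assume that
\begin{equation}\label{eq:model}
\bbP(X_1=\alpha_{m+1})=p,\qquad
\bbP(X_1=\alpha_i)=\frac{1-p}{m},\qquad
\bbP(Y_1=\alpha_i)=\frac1m,\qquad 1\le i\le m .
\end{equation}
The following is the main theorem of \cite{HL}, with an explicit constant.

\begin{theorem}\label{thm:main}
Under \eqref{eq:model}, for all $n\ge1$,
\begin{equation}\label{eq:main}
\Var LC_n\ \ge\ \frac{p(1-p)}{m^2}\left(1-\frac{\E LC_n}{n}\right)^{2} n\ \ge\ \frac{p^3(1-p)}{m^2}\,n .
\end{equation}
\end{theorem}

The proof occupies Sections~\ref{sec:main} and~\ref{sec:delete}, and the only outside result it uses is the Cauchy--Schwarz inequality. The idea of drawing the fluctuations from the number of omitted letters comes from \cite{BM}. The reduction in Section~\ref{sec:main} is in substance that of \cite{DH}, obtained here from a classical covariance bound (see, e.g., \cite{Cac}). Our contribution is Section~\ref{sec:delete}, where a leave-one-out average replaces all the analysis of matchings and gaps. The deterministic inequality used there is the familiar self-bounding property of configuration functions, see \cite{BLM}.

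\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

Fix $n\ge1$, and let $\xi_i:=\bm 1_{\{X_i\ne\alpha_{m+1}\}}$. Then $S:=\xi_1+\cdots+\xi_n$ is binomial with parameters $n$ and $1-p$. Let also
\[
\Delta:=LC_n-L(\bm X^{(n-1)};\bm Y^{(n)})\ \ge\ 0
\]
be the gain due to the letter $X_n$.

\begin{lemma}\label{lem:cov}
$\displaystyle \Var LC_n\ge \frac{np}{1-p}\,(\E\Delta)^2$.
\end{lemma}

\begin{proof}
Erasing every $\alpha_{m+1}$ from $\bm X^{(n)}$ does not change $LC_n$. Given $\xi_1,\ldots,\xi_n$, the remaining word consists of $S$ i.i.d.\ letters, independent of $\bm Y$, each having the law of $X_1$ given $\xi_1=1$. Hence $\E(LC_n\mid\xi_1,\ldots,\xi_n)=f(S)$ for some function $f$, and so $\Cov(LC_n,\xi_i)=\Cov(f(S),\xi_i)$ does not depend on $i$. Since $LC_n-\Delta$ is independent of $\xi_n$, and since $\Delta\xi_n=\Delta$,
\[
\Cov(LC_n,S)=n\Cov(LC_n,\xi_n)=n\Cov(\Delta,\xi_n)=np\,\E\Delta .
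\]
The lemma follows from the Cauchy--Schwarz inequality $\Cov(LC_n,S)^2\le np(1-p)\Var LC_n$.
\end{proof}

To bound $\E\Delta$ from below, consider the event that $Y_n$ is not needed against $\bm X^{(n-1)}$:
\[
A_n:=\left\{L(\bm X^{(n-1)};\bm Y^{(n-1)})=L(\bm X^{(n-1)};\bm Y^{(n)})\right\}.
\]
The next estimate is proved in Section~\ref{sec:delete}.

\begin{theorem}\label{thm:delete}
If $\bm X$ and $\bm Y$ are independent i.i.d.\ sequences, then $\bbP(A_n)\ge1-\E LC_n/n$ for all $n\ge1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $X_n=Y_n$, this letter can be appended to any common subsequence of $\bm X^{(n-1)}$ and $\bm Y^{(n-1)}$. Thus $\Delta\ge1$ on $A_n\cap\{X_n=Y_n\}$. The pair $(\bm X^{(n-1)},\bm Y^{(n)})$ determines $A_n$, and given this pair, $X_n=Y_n$ with probability $(1-p)/m$. Therefore, by Theorem~\ref{thm:delete},
\begin{equation}\label{eq:gain}
\E\Delta\ \ge\ \frac{1-p}{m}\,\bbP(A_n)\ \ge\ \frac{1-p}{m}\left(1-\frac{\E LC_n}{n}\right).
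\end{equation}
Moreover $LC_n\le S$, so that $1-\E LC_n/n\ge p$. Inserting \eqref{eq:gain} into Lemma~\ref{lem:cov} gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:delete}}
\label{sec:delete}

For $1\le j\le n$, let $\bm Y^{(n)}_{-j}$ be the word $\bm Y^{(n)}$ with its $j$-th letter deleted, and let
\[
D_j:=L(\bm X^{(n-1)};\bm Y^{(n)})-L(\bm X^{(n-1)};\bm Y^{(n)}_{-j})\ \ge\ 0 .
\]
Choose a set $J\subset\{1,\ldots,n\}$ such that $(Y_j)_{j\in J}$ is a longest common subsequence of $\bm X^{(n-1)}$ and $\bm Y^{(n)}$. Deleting $Y_j$ removes one letter from this subsequence if $j\in J$, and leaves it intact otherwise. So $D_j\le\bm 1_{\{j\in J\}}$. In particular $D_n=\bm 1_{A_n^c}$, and
\begin{equation}\label{eq:self}
D_1+\cdots+D_n\ \le\ \#J\ \le\ LC_n .
\end{equation}
Now, whatever $j$ is, $\bm Y^{(n)}_{-j}$ is a word of $n-1$ i.i.d.\ copies of $Y_1$, independent of $\bm X$. Hence $\E L(\bm X^{(n-1)};\bm Y^{(n)}_{-j})$ does not depend on $j$, and neither does $\E D_j$. Taking expectations in \eqref{eq:self} gives
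\[
n\,\bbP(A_n^c)=n\,\E D_n\le\E LC_n ,
\]
which is the claim. \qed

\section{Estimation of the Constants}

Theorem~\ref{thm:main} shows that $\Var LC_n\ge Cn$ for all $n\ge1$, with $C=p^3(1-p)/m^2$. For $m\ge2$, its first inequality also gives a constant proportional to $p(1-p)$. Indeed, replace each $\alpha_{m+1}$ in $\bm X^{(n)}$ by an independent uniform letter of $\{\alpha_1,\ldots,\alpha_m\}$. This cannot decrease $LC_n$, and it produces two independent uniform words. By \eqref{eq:gamma}, we thus have $\E LC_n\le\gamma_m^*n$ under \eqref{eq:model}, and one can take
\[
C=\frac{(1-\gamma_m^*)^2}{m^2}\,p(1-p)>0 .
\]
For $m=2$, Lueker's bound $\gamma_2^*\le0.826280$ \cite{Lueker} yields $\Var LC_n\ge p(1-p)n/133$ for all $n\ge1$. The corresponding constant in \cite[Section~4]{HL} is smaller than $10^{-6}p(1-p)$.

\section{Concluding Remarks}

\begin{itemize}
\item The proof of Theorem~\ref{thm:main} uses uniformity only in the first inequality of \eqref{eq:gain}. Let $Y_1$ have any law on $\{\alpha_1,\ldots,\alpha_m\}$, and let $X_1$ satisfy $\bbP(X_1=\alpha_{m+1})=p\in(0,1)$ and $\bbP(X_1=\alpha_i)\ge(1-p)q$ for all $i\le m$, where $q>0$. Then \eqref{eq:gain}, and hence \eqref{eq:main}, hold with $q$ in place of $1/m$. This covers the non-uniform setting proposed at the end of \cite{HL}; see also \cite[Section~4.3]{DH}.

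\item Under \eqref{eq:model}, the $r$-th absolute central moment of $LC_n$ has order $n^{r/2}$ for every $r\ge1$, as indicated in \cite{HL}. To see this, let $V:=LC_n-\E LC_n$. Changing one of the $2n$ letters changes $LC_n$ by at most one, so the bounded differences inequality \cite{McD} gives $\bbP(|V|\ge t)\le2e^{-t^2/n}$ for $t>0$. This yields the upper bounds, and in particular $\E V^4\le4n^2$. By the inequalities of Jensen and H\"older,
\[
(\E|V|^r)^{1/r}\ \ge\ \E|V|\ \ge\ \frac{(\E V^2)^{3/2}}{(\E V^4)^{1/2}}\ \ge\ \frac{C^{3/2}}{2}\sqrt n .
\]

\item All our lower bounds on the variance vanish as $p\to0$. They say nothing about two uniform words on the same alphabet.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BM}
F.~Bonetto and H.~Matzinger.
Fluctuations of the longest common subsequence in the asymmetric case of 2- and 3-letter alphabets.
\emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 2:195--216, 2006.

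\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
A sharp concentration inequality with applications.
\emph{Random Structures Algorithms}, 16:277--292, 2000.

\bibitem{Cac}
T.~Cacoullos.
On upper and lower bounds for the variance of a function of a random variable.
\emph{Ann. Probab.}, 10:799--809, 1982.

\bibitem{CS}
V.~Chv\'atal and D.~Sankoff.
Longest common subsequences of two random sequences.
\emph{J. Appl. Probab.}, 12:306--315, 1975.

\bibitem{DH}
C.~Deslandes and C.~Houdr\'e.
Variance bounds: some old and some new.
arXiv:2401.03063, 2024.

\bibitem{HL}
C.~Houdr\'e and Q.~Liu.
On the variance of the length of the longest common subsequences in random words with an omitted letter.
arXiv:1812.09552, 2018.

\bibitem{HM}
C.~Houdr\'e and J.~Ma.
On the order of the central moments of the length of the longest common subsequences in random words.
In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016. arXiv:1212.3265.

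\bibitem{LM}
J.~Lember and H.~Matzinger.
Standard deviation of the longest common subsequence.
\emph{Ann. Probab.}, 37:1192--1235, 2009.

\bibitem{Lueker}
G.~S. Lueker.
Improved bounds on the average length of longest common subsequences.
\emph{J. ACM}, 56(3), Article 17, 2009.

\bibitem{McD}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Steele}
J.~M. Steele.
An Efron--Stein inequality for nonsymmetric statistics.
\emph{Ann. Statist.}, 14:753--758, 1986.

\end{thebibliography}

\end{document}
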